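# Certifying Superhuman Classifiers When Annotators Are Dependent in Unknown Ways

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier is superhuman if it matches the true label more often than people do, but the true label, or *oracle*, is rarely observed. Existing methods recover oracle accuracy from human labels by assuming independent annotators, a known dependence structure, or further spectral conditions. We show that sparse dependence is enough. Suppose items fall into at most $c$ hidden types, and within each type the annotators form a Markov random field on an unknown graph of degree at most $\Delta$. If every two types are told apart by more than $(2c-2)(2\Delta+1)^2$ annotators, the model is identified up to the names of the types. This threshold is optimal up to a factor of 32. For fixed model constants, and given a weak reference that names the types, a polynomial-time algorithm estimates to within $\varepsilon$ the oracle accuracy of all $K$ annotators, their majority vote, and a classifier. It uses $O(\varepsilon^{-2}\log K)$ items, the rate needed even when the oracle is observed. We deduce that mixtures of a constant number of Markov random fields with bounded degree and bounded interactions can be learned in polynomial time, with no separation assumption.

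## 1 Introduction

Claims that a classifier outperforms people are usually checked against labels that people supplied. Xu, Walder, and Xu (2021) asked how such a claim can be certified against an oracle that nobody sees. They bounded the accuracy of the average annotator from above and that of the classifier from below. The gap between these bounds and the truth does not shrink with more data. Their method also does not compare the classifier with the best annotator, or with the majority vote that benchmarks treat as ground truth.

These comparisons call for the oracle accuracies themselves. When annotators err independently, recovering them is classical (Dawid and Skene 1979). Real annotators share training, tools and opinions, and the evaluator seldom knows who influences whom. Agreement may then reflect either the truth or a common mistake. Models with different dependence structures can fit the same data and report different accuracies (Albert and Dodd 2004).

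We resolve this problem for sparse dependence. The graphs are unknown and may differ between item types. Interactions may have any order, sign and finite strength, and correlations need not decay with distance. No annotator has to be independent of the others. We prove:

*i)* **Identification.** The joint law of the oracle and the annotators is determined once $\Theta(c(\Delta+1)^2)$ annotators are informative. This order is necessary (Theorems 4 and 5).

*ii)* **Estimation and certification.** Oracle accuracies can be estimated in polynomial time, at the same rate in $K$ and $\varepsilon$ as with oracle labels. A classifier can therefore be certified to beat every annotator and their majority vote (Theorems 6 and 7).

*iii)* **Learning without separation.** Every mixture of boundedly many Markov random fields with bounded degree and bounded interactions can be learned in total variation in polynomial time (Theorem 8). To our knowledge this was not known even for two Ising models.

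All three results use one device. A local residual at one annotator has conditional mean zero under one type. A product of such residuals at well-spaced annotators therefore erases any chosen set of types, whatever the long-range correlations are.

## 2 Related Work

Accuracy without a gold standard has long been studied under conditional independence (Dawid and Skene 1979; Hui and Walter 1980), where efficient algorithms are known (Zhang et al. 2016). Recent work on label-free calibration uses the same models (Hanada and Futami 2026). Independence is our case $\Delta=0$. There our threshold becomes the familiar $2c-1$ (Teicher 1963; Tahmasebi, Motahari, and Maddah-Ali 2018).

Dependence has been handled when the graph is known (Stanghellini and Vantaggi 2013; Ratner et al. 2019), and when raters form groups that each share one hidden vote (Jaffe et al. 2016). Bach et al. (2017) and Varma et al. (2019) learn an unknown graph, under additional conditions on the likelihood or the covariance matrix.

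The closest work is that of Anandkumar et al. (2012), who learn tree approximations to mixtures of graphical models by conditioning on separators. They assume rank conditions, a variable that is isolated in every component, and an alphabet larger than the number of components. The last condition fails for annotation, where each class needs at least one component. We need none of the three.

A single sparse field can be learned from logarithmically many samples (Bresler, Mossel, and Sly 2013; Klivans and Meka 2017). Mixtures of product distributions can be learned without separation (Feldman, O'Donnell, and Servedio 2008; Chen and Moitra 2019). Theorem 8 allows dependence and mixing together.

Several of our tools have precedents. Eliminating mixture components with one factor each is the idea of Prony's method. Conditional residuals underlie pseudo-likelihood and interaction screening (Vuffray et al. 2016). Natarajan et al. (2013) build unbiased substitutes for clean labels when the noise is known. Merging components at a gap between scales follows Moitra and Valiant (2010).

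## 3 Evaluation Theory

### 3.1 Problem Statement

Each item receives labels $\ell=(\ell_1,\dots,\ell_K)$ from $K$ annotators and a label $\ell_{\mathcal M}$ from a classifier. All labels lie in a set $\Sigma$ of size $q$. We observe $N$ independent items.

An item has a hidden *type* $T\in\{1,\dots,k\}$, and its oracle label is $\ell_\star=y(T)$. A type may be a class, or a class together with a level of difficulty. We know only a bound $c\ge\max(k,2)$. Type $a$ has weight $w_a>0$. We write $p_a$ for the law of $\ell$ given $T=a$, and $\mathbb E_a$ for its expectation.

Throughout, $[\cdot]$ is the indicator of an event, $\|\cdot\|$ is the supremum norm, and $x_{-B}$ lists the coordinates of $x$ outside $B$.

**Definition 1.** The *table* of annotator $i$ under a strictly positive law $p$ on $\Sigma^K$ is $\theta_i(x)=p(x_i\mid x_{-i})$. The law is a *$\Delta$-field* if, for some graph of maximum degree at most $\Delta$, each $\theta_i$ depends only on $i$ and its neighbours. It has *floor* $\mu$ if all table entries are at least $\mu$.

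A *rule* is a known, possibly randomized, map from $\ell$ to a label, with efficiently computable output probabilities. Examples are a single annotator, a uniformly chosen annotator, and majority vote. We use three assumptions.

- **A1 (sparse dependence).** Each $p_a$ is a $\Delta$-field on its own unknown graph $G_a$. We write $\theta_{a,i}$ for its tables and $\mathcal N_a(i)$ for $i$ together with its neighbours.
- **A2 (classifier).** For an unknown set $S$ of at most $s\le K$ annotators, $\ell_{\mathcal M}$ is independent of $\ell$ given $(T,\ell_S)$. The classifier is otherwise arbitrary.
- **A3 (naming).** On each type, the oracle label is the unique most likely output of a designated *reference rule*.

Some condition like A3 is unavoidable, since changing the map $y$ does not change the data. We let $\mu>0$ be a common floor and $\omega>0$ a lower bound on the weights. We let $\kappa>0$ be a lower bound on the lead in probability of the oracle label in A3.

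**Definition 2.** For $\gamma\in(0,1]$, annotator $i$ *$\gamma$-separates* types $a$ and $t$ if $\|\theta_{a,i}-\theta_{t,i}\|\ge\gamma$. It *separates* them if this holds for some $\gamma$. A set of annotators is *$(m,\gamma)$-separating* if every two types are $\gamma$-separated by at least $m$ of its members.

A difference in one table entry is enough, and different pairs of types may use different annotators. Put
$$D=2\Delta+1,\qquad m_s=(2s+2)(c-1)D^2+1.$$

We use two standard facts about a field with floor $\mu$. First, the chain rule gives $p(x_U\mid x_W)\ge\mu^{|U|}$ for disjoint $U$ and $W$.

Second, if $x$ and $x'$ differ only at $i$, then $p(x)/p(x')=\theta_i(x)/\theta_i(x')$. Changing one coordinate at a time shows that $p(x_B\mid x_{-B})$ is a normalized product of $|B|$ such ratios (Brook 1964). In particular, the tables determine $p$.

Suppose we insert into this product estimated tables that take values in $[\mu,1]$ and have error at most $\xi$. Each entry changes by a factor of at most $e^{\xi/\mu}$, so each normalized probability changes by a factor of at most $e^{4|B|\xi/\mu}$. The resulting law $\hat p$ satisfies
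$$\|\hat p(\cdot\mid x_{-B})-p(\cdot\mid x_{-B})\|_1\le 8|B|\xi/\mu. \tag{1}$$

### 3.2 An Unbiased Substitute for the Oracle

A *probe* consists of a site $i$, a support $U\ni i$ with $|U|\le D$, a configuration $z\in\Sigma^U$ and a value $v\in[0,1]$. It defines the function
$$r(x)=[x_{U\setminus i}=z_{U\setminus i}]\,\big([x_i=z_i]-v\big),$$
and $|r|\le1$. We call the first bracket its *context*. The probe *covers* type $a$ if $U\supseteq\mathcal N_a(i)$. It *cancels* $a$ if, in addition, $v=\theta_{a,i}(z)$.

**Lemma 1 (Product Formula).** *Let $r_1,\dots,r_n$ be probes with disjoint supports. Let $B$ be the union of the supports, and let $\Omega$ be the event that all contexts equal 1.*

*i) If some $r_u$ cancels $a$, then $\mathbb E_a[\prod_u r_u\mid \ell_{-B}]=0$.*

*ii) If every $r_u$ covers $a$, then*
$$\mathbb E_a\Big[\prod_u r_u\,\Big|\, \ell_{-B}\Big]=p_a(\Omega\mid\ell_{-B})\prod_u\big(\theta_{a,i_u}(z_u)-v_u\big).$$

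**Proof.** If $r_u$ covers $a$, then $\mathbb E_a[r_u\mid\ell_{-i_u}]$ equals its context times $\theta_{a,i_u}(z_u)-v_u$. No context and no other probe involves coordinate $i_u$. Averaging out this coordinate proves i). Averaging out $i_1,\dots,i_n$ in turn proves ii). ∎

Let $G'$ be a graph of maximum degree at most $\Delta$. Let $\theta'$ be a $[0,1]$-valued function of the labels of $i$ and its $G'$-neighbours. The *contrast of $\theta'$ against $a$* is the following probe at $i$:

- its support is $i$ together with its neighbours in $G_a\cup G'$;
- its configuration $z$ maximizes $|\theta_{a,i}-\theta'|$;
- its value is $\theta'(z)$.

This probe covers $a$, and its factor in Lemma 1 ii) has magnitude $\|\theta_{a,i}-\theta'\|$. If $\theta'=\theta_{t,i}$ and $G'=G_t$, it cancels $t$. Since $G_a\cup G'$ has degree at most $2\Delta$, for fixed $a$ and $G'$,
$$\text{at most }D|Z|\text{ sites have a contrast whose support meets a given set }Z. \tag{2}$$

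**Theorem 2 (Oracle Substitute).** *Assume A1, and that the pool of annotators is $(m_s,\gamma)$-separating. Let $\Gamma=(\gamma\mu^D)^{-c}$. For every type $a$ and every set $Z$ with $|Z|\le2s(c-1)D$, there are a set $B$ disjoint from $Z$ with $|B|\le(c-1)D$ and a function $g$ with $\|g\|\le\Gamma$ such that*
$$\mathbb E[g(\ell)\mid T,\ell_{-B}]=[T=a].$$

**Proof.** For each $t\ne a$ in turn, choose a site $i$ that $\gamma$-separates $a$ and $t$, and take the contrast of $\theta_{t,i}$ against $a$. We require its support to avoid $Z$ and all earlier supports. By (2), this excludes at most $D(|Z|+(c-2)D)<m_s$ sites, so the choice is possible.

Let $h$ be the product of these probes and $B$ the union of their supports. By Lemma 1, $\mathbb E_t[h\mid\ell_{-B}]=0$ for $t\ne a$, and
$$|\mathbb E_a[h\mid\ell_{-B}]|\ge\mu^{|B|}\gamma^{k-1}\ge1/\Gamma.$$
Take $g=h/\mathbb E_a[h\mid\ell_{-B}]$. ∎

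If A2 holds and $B$ avoids $S$, then $\ell_B$ and $\ell_{\mathcal M}$ are independent given $(T,\ell_{-B})$. Hence, for every label $y$,
$$\mathbb P(T=a,\ \ell_{\mathcal M}=y)=\mathbb E\big[g(\ell)\,[\ell_{\mathcal M}=y]\big]. \tag{3}$$
The right side involves only observed labels. The function $g$ is built from the tables, so it remains to find them.

### 3.3 Identifying the Oracle

**Definition 3.** A *proposal* on a set $A$ of annotators has $k'\le c$ types. For each $b\le k'$ it gives a graph $G'_b$ on all annotators, of maximum degree at most $\Delta$. For each $i\in A$ it also gives a $[0,1]$-valued function $\theta'_{b,i}$ of the labels of $i$ and its $G'_b$-neighbours. Its *defect* under a law $Q$ is
$$\sup\Big|\mathbb E_Q\Big[f\prod_{b=1}^{k'}r_b\Big]\Big|.$$
The supremum ranges over the following choices, and is 0 if there are none.

- Each $r_b$ is a probe at a site $i\in A$. Its support contains the $G'_b$-neighbours of $i$, and its value is $\theta'_{b,i}(z)$.
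- The supports of the probes are disjoint.
- The function $f$ has $\|f\|\le1$ and depends on at most $cD$ coordinates, all outside these supports.

A proposal need not come from any joint distribution. By Lemma 1 i), the true tables have defect 0 under the true law of $\ell$, since every type is cancelled. The central step of the paper is the converse.

**Theorem 3 (Rigidity).** *Assume A1, let $A$ be $(m_0,\gamma)$-separating, and put*
$$H(\gamma)=\frac{2^c}{\omega\,\mu^{2cD}\gamma^{2c}}.$$
*Suppose a proposal on $A$ with $k'\le k$ types has defect $\delta<1/H(\gamma)$ under the law of $\ell$. Then $k'=k$, and there is a permutation $\pi$ such that*
$$\|\theta'_{\pi(a),i}-\theta_{a,i}\|\le H(\gamma)\,\delta\qquad\text{for all types }a\text{ and all }i\in A.$$

**Proof.** Write $H=H(\gamma)$ and $e_i(a,b)=\|\theta_{a,i}-\theta'_{b,i}\|$. Call sites $i_1,\dots,i_{k'}\in A$ *spaced for $a$* if the contrasts of the $\theta'_{b,i_b}$ against $a$ have disjoint supports.

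*Step 1: a product inequality.* We claim that sites spaced for $a$ satisfy
$$\prod_{b=1}^{k'}e_{i_b}(a,b)\le H\delta\,(\gamma/2)^c. \tag{4}$$
Let $r_1,\dots,r_{k'}$ be their contrasts. For each true type $t\ne a$, add the contrast of $\theta_{t,j}$ against $a$ at a site $j$ that $\gamma$-separates $a$ and $t$, keeping all supports disjoint. At most $2c-2$ supports precede each choice. By (2) they exclude at most $(2c-2)D^2<m_0$ sites, so this is possible.

Let $f$ be the product of the added probes. In $\mathbb E[f\prod_b r_b]$, every type other than $a$ is cancelled, and every probe covers $a$. Lemma 1 gives
$$\delta\ge\Big|\mathbb E\Big[f\prod_b r_b\Big]\Big|\ge\omega\,\mu^{2cD}\gamma^{c}\prod_b e_{i_b}(a,b),$$
which is (4).

*Step 2: each true type is matched at most sites.* Let
$$E_{a,b}=\{i\in A: e_i(a,b)\ge\gamma/2\}.$$
Fix $a$, and suppose $|E_{a,b}|>(c-1)D^2$ for every $b$. By (2), we can then choose sites $i_b\in E_{a,b}$ one after another so that they are spaced for $a$. The product in (4) is at least $(\gamma/2)^c$, contradicting $H\delta<1$. So there is an index $\pi(a)$ with
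$$|E_{a,\pi(a)}|\le(c-1)D^2. \tag{5}$$

*Step 3: the matching is a bijection.* Suppose $\pi(a)=\pi(t)$ with $a\ne t$. By the triangle inequality, every site of $A$ that $\gamma$-separates $a$ and $t$ lies in $E_{a,\pi(a)}\cup E_{t,\pi(t)}$. By (5) this union has fewer than $m_0$ members, a contradiction. Thus $\pi$ is injective and $k'=k$.

*Step 4: the match holds at every site.* Fix a type $a$ and any $i\in A$, and set $i_{\pi(a)}=i$. For each $t\ne a$, choose $i_{\pi(t)}\in A\setminus E_{t,\pi(t)}$ that $\gamma$-separates $a$ and $t$, keeping the sites spaced for $a$. By (2) and (5), at most $2(c-1)D^2<m_0$ sites are excluded at each choice.

The triangle inequality gives $e_{i_{\pi(t)}}(a,\pi(t))\ge\gamma/2$ for each $t\ne a$. So (4) yields
$$e_i(a,\pi(a))\,(\gamma/2)^{k-1}\le H\delta\,(\gamma/2)^c,$$
and $e_i(a,\pi(a))\le H\delta$. ∎

We call a joint law of $(T,\ell_\star,\ell,\ell_{\mathcal M})$ a *population*.

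**Theorem 4 (Identification).** *Let two populations with at most $c$ types satisfy A1 and give the same law to the observed labels. In each, let every two types be separated by at least $m_s$ annotators.*

*i) After renumbering the types, the populations have the same weights $w_a$ and the same laws $p_a$.*

*ii) If both also satisfy A2, and A3 with the same reference rule, they give the same law to $(\ell_\star,\ell)$ and the same oracle accuracy to the classifier.*

**Proof.** Regard a population with the larger number of types as the truth. Suitable positive $\mu,\omega,\gamma$ exist because everything is finite. The other population gives a proposal on the whole pool, with defect 0 by Lemma 1 i). By Theorem 3 the tables agree after renumbering, and hence so do the laws $p_a$.

A function $g$ from Theorem 2 therefore works in both populations, and $w_a=\mathbb E g(\ell)$ in both. This proves i).

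By A3, $p_a$ determines $y(a)$. Finally, apply Theorem 2 with $Z$ equal to the union of the two sets $S$. Then (3) holds in both populations with the same right side. ∎

For $s=0$, the threshold is exact when $\Delta=0$ and within a constant factor for all $c$ and $\Delta$.

**Theorem 5 (Necessity).** *Let $c\ge2$, $\Delta\ge0$ and*
$$K=(2c-2)\binom{\lfloor\Delta/2\rfloor+2}{2}\ \ge\ \frac{m_0-1}{32}.$$
*There are two populations with binary labels and $c$ types such that:*

- *both satisfy A1–A3, with $s=0$ and a uniformly chosen annotator as reference;*
- *in both, all $K$ annotators separate every two types;*
- *they give the same law to the observed labels;*
- *the classifier beats every annotator in one, and loses to every annotator in the other.*

The construction is in Appendix A.

### 3.4 Finite Sample Analysis

The defect depends only on marginals of bounded size, and Theorem 3 is linear in the defect. These two facts give the optimal rate in $K$ and $\varepsilon$.

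**Theorem 6 (Sample Estimation).** *Fix $c,q,\Delta,\mu$. There are a constant $C$ and an algorithm with the following property. Assume A1, and that the pool is $(m_s,\gamma)$-separating. The algorithm receives $s,\omega,\gamma$, numbers $\varepsilon,\beta\in(0,\frac12)$, a list of $R$ rules, and*
$$N\ge \frac{C}{\omega^2\gamma^{6c}}\cdot\frac{\log((K+R)/\beta)}{\varepsilon^2}$$
*items. It runs in time polynomial in $K$, $R$ and $N$. With probability at least $1-\beta$, both of the following hold.*

*i) It finds $k$ and, up to one renumbering of the types, every weight and every table entry to within $\varepsilon$. Each estimated table takes values in $[\mu,1]$ and depends on at most $\Delta+1$ coordinates.*

*ii) If A2 and A3 hold, the list contains the reference rule, and $\varepsilon\le\omega\kappa$, it finds the oracle accuracy of the classifier and of every listed rule to within $\varepsilon$.*

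**Proof.** With $\Gamma$ as in Theorem 2, set
$$\varepsilon_0=\frac{\varepsilon}{3c},\qquad \xi=\frac{\varepsilon_0\mu}{48cD\Gamma},\qquad \tau=\frac{\xi}{(c+2)H(\gamma/2)}.$$
Then $\tau\le\xi\le\min(\varepsilon,\gamma/48)$ and $1/\tau=O(1/(\omega\gamma^{3c}\varepsilon))$. Split the items into two halves. If any search below fails, the algorithm stops.

*Step 1: testing proposals.* Let $Q$ be the empirical law of $\ell$ on the first half. Consider the event that every marginal of $Q$ on at most $2cD$ coordinates is within $\tau$ of the true marginal in $L^1$. Apply Hoeffding's inequality to all $\pm1$-valued functions of such coordinates. The event fails with probability at most
$$K^{2cD}\,2^{q^{2cD}}e^{-\lfloor N/2\rfloor\tau^2/2}\le\beta/2.$$
Assume it holds. Then the empirical and true defects of every proposal differ by at most $\tau$.

We consider only proposals whose edges all touch $A$ and whose values lie in $\{\mu,\mu+\tau,\dots\}\cap[\mu,1]$. Such a proposal *passes* if its empirical defect is at most $(c+1)\tau$. Two facts follow.

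- **(P1)** On every set $A$, the true tables rounded down to the grid pass. Indeed, rounding changes a product of at most $c$ probes by at most $c\tau$.
- **(P2)** If $A$ is $(m_0,\gamma/2)$-separating, every passing proposal with at most $k$ types has exactly $k$ types and is within $\xi$ of the truth after renumbering. Indeed, its true defect is at most $(c+2)\tau$, so Theorem 3 applies.

*Step 2: finding the tables.* Call $A$ *small* if $|A|\le c^2m_0$. Some small set $A_0$ is $(m_0,\gamma)$-separating. The algorithm performs three searches.

First, it finds the least $k'$ such that every small set has a passing proposal with $k'$ types. By (P1), and by (P2) applied to $A_0$, this number is $k$. From now on, proposals have $k$ types.

Second, it finds a small set $A$ that is $(m_0,3\gamma/4)$-separating according to *every* passing proposal on $A$. By (P2), $A_0$ qualifies. By (P1), any set that qualifies is truly $(m_0,\gamma/2)$-separating. The algorithm fixes one passing proposal $\theta^\circ$ on $A$.

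Third, for each annotator $j$ it finds a passing proposal on $A\cup\{j\}$. It numbers the types so that this proposal is within $2\xi$ of $\theta^\circ$ on $A$, and keeps the tables at $j$. By (P2), the matching numbering achieves this. Every other numbering leaves a discrepancy of at least $\gamma/2-2\xi>2\xi$. So all kept tables are within $\xi$ of the truth under one common numbering.

There are polynomially many sets and proposals in these searches. Each defect is a maximum over polynomially many choices of probes and coordinates. For each choice, the supremum over $f$ is a sum of boundedly many absolute values. Step 2 therefore takes polynomial time.

*Step 3: building oracle substitutes.* Let $\eta=8cD\xi/\mu$, so that $3\Gamma\eta=\varepsilon_0/2$. For $|B|\le(c-1)D$, the estimated tables give laws $\hat p_t(\cdot\mid x_{-B})$ with $L^1$ error at most $\eta$, by (1).

Call such a set $B$ *usable for $a$* if some $\hat g$ with $\|\hat g\|\le\Gamma$ satisfies
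$$\Big|\sum_{x_B}\hat g(x)\,\hat p_t(x_B\mid x_{-B})-[t=a]\Big|\le\Gamma\eta\qquad\text{for all }t\text{ and }x_{-B}.$$
This is one linear program for each $x_{-B}$. Its coefficients depend on at most $c|B|\Delta$ coordinates of $x_{-B}$, so only boundedly many programs arise. Any solution satisfies
$$\big|\mathbb E[\hat g(\ell)\mid T,\ell_{-B}]-[T=a]\big|\le2\Gamma\eta. \tag{6}$$
Every set supplied by Theorem 2 is usable, with $\hat g=g$. Hence a greedy search finds $2s+1$ disjoint usable sets for each $a$: at each stage, apply Theorem 2 with $Z$ the union of the earlier sets.

*Step 4: estimating accuracies.* Let $f:\Sigma^K\to[0,1]$ be known, and let $B$ be the first usable set found for $a$. Put
$$\hat f(x_{-B})=\sum_{x_B}\hat p_a(x_B\mid x_{-B})f(x).$$
By (6), $\mathbb E[\hat g\hat f]$ is within $2\Gamma\eta$ of $w_a\mathbb E_a\hat f$. The latter is within $\eta$ of $w_a\mathbb E_af$. So the average of $\hat g\hat f$ over the second half of the items estimates $w_a\mathbb E_af$ with bias at most $\varepsilon_0/2$. We use this for $f=1$, and for the probability that each listed rule outputs each label.

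For the classifier, we average $\hat g\,[\ell_{\mathcal M}=y]$ for each of the $2s+1$ sets and take the median. At least $s+1$ of the sets avoid $S$. For these, (6) and the argument for (3) bound the bias by $\varepsilon_0/2$.

There are $O(K+R)$ averages, each of terms bounded by $\Gamma$. By Hoeffding's inequality, with probability at least $1-\beta/2$ they are all within $\varepsilon_0/2$ of their means. Then we know each $w_a$ to within $\varepsilon_0$, which completes i).

We also know each $\mathbb P(T=a,\text{ output}=y)$ to within $\varepsilon_0$, for the classifier and for every rule. For the reference rule, $y(a)$ leads by at least $\omega\kappa>2\varepsilon_0$, so the largest estimate identifies it. Summing the estimates at $y=y(a)$ over $a$ gives each oracle accuracy to within $c\varepsilon_0=\varepsilon/3$. ∎

Part i) also recovers the graphs. Suppose each neighbour's label can change a table by more than $4\varepsilon$. Then the neighbours are exactly the other annotators whose labels change the estimated table by more than $2\varepsilon$.

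### 3.5 Detecting and Certifying Superhuman Models

Theorem 6 gives the following procedure.

- List the reference rule and the competitors, for example all $K$ annotators and their majority vote.
- Estimate the oracle accuracy of the classifier and of each competitor.
- Let $\hat d$ be the classifier's estimate minus the largest estimate of a competitor.
- Certify the classifier if $\hat d>2\varepsilon$.

**Theorem 7 (Confidence of the Certificate).** *Under the conditions of Theorem 6 ii), the following hold together with probability at least $1-\beta$. A certified classifier exceeds every competitor in oracle accuracy by at least $\hat d-2\varepsilon$. A classifier that exceeds every competitor by more than $4\varepsilon$ is certified.*

**Proof.** When all estimates are within $\varepsilon$, $\hat d$ is within $2\varepsilon$ of the true margin. ∎

The bound on $N$ does not grow with $s$. If every two types are $\gamma$-separated by a constant fraction of the pool, the classifier may depend arbitrarily on an unknown set of $\Omega(K)$ annotators.

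### 3.6 Learning Without Separation

Without separation, the types cannot in general be identified. The law of the labels can still be learned.

**Theorem 8 (Learning Mixtures of Fields).** *Fix $c,q,\Delta,\mu$ and $\beta\in(0,1)$. There is a randomized algorithm with the following property. Let $p$ be any mixture of at most $c$ $\Delta$-fields with floor $\mu$. Given $\varepsilon\in(0,1)$ and samples from $p$, the algorithm uses $\mathrm{poly}(K/\varepsilon)$ samples and time. With probability at least $1-\beta$, it outputs a mixture within total variation $\varepsilon$ of $p$.*

*The output has at most $c$ components and explicit weights. Each component is specified, up to normalization, as a product of $K$ factors of bounded arity.*

**Proof.** We show that at most scales, $p$ is very close to a well-separated mixture of fields of larger degree.

*Step 1: scales.* Let $L=\lceil3c^2/\beta\rceil$ and $\varepsilon_1=\varepsilon\mu/(18cK)$. Starting from $n_L=1$, define for $j=L-1,\dots,0$
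$$\Delta_j=\Delta+c\,n_{j+1},\qquad n_j=2c\,n_{j+1}+(2c-2)(2\Delta_j+1)^2+1.$$
Next start from $\gamma_0=1/c$ and go upwards. Let $N_j\ge1$ be the sample size of Theorem 6 i) for degree $\Delta_j$, floor $\mu/2$, $s=R=0$, $\omega=\gamma=\gamma_j$, accuracy $\varepsilon_1$ and failure probability $\beta/3$. Put
$$\gamma_{j+1}=\frac{\gamma_j\,\varepsilon\beta\mu}{100\,cKN_j}.$$
The numbers $L$, $n_j$ and $\Delta_j$ are constants, so every $N_j$ is polynomial in $K/\varepsilon$. The algorithm draws $j$ uniformly from $\{0,\dots,L-1\}$ and runs Theorem 6 on $N_j$ samples with the parameters of level $j$.

At level $j$, call a type *heavy* if its weight is at least $\gamma_j$. Call two types *far* if at least $n_j$ annotators $\gamma_j$-separate them. There are at most $c^2$ such properties, and each stays true at all later levels once it holds. So with probability at least $1-\beta/3$, none of them changes between levels $j$ and $j+1$. Assume this, and write $\eta=\gamma_{j+1}$.

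*Step 2: merging.* At least one type is heavy, and the other types have total weight at most $c\eta$. Choose a maximal set of pairwise far heavy types as *representatives*.

Assign each remaining heavy type $t$ to a representative $a$ from which it is not far. These two types are not far at level $j+1$ either. So their tables differ by less than $\eta$ outside a set $E_t$ of fewer than $n_{j+1}$ annotators.

Let $\Lambda=\log(p_t/p_a)$. Changing one coordinate outside $E_t$ changes $\Lambda$ by at most $2\eta/\mu$. Let $x^\circ$ be $x$ with all coordinates outside $E_t$ reset to a fixed label, and define
$$\tilde p_t(x)\propto p_a(x)\,e^{\Lambda(x^\circ)}.$$
Then $|\Lambda(x)-\Lambda(x^\circ)|\le2K\eta/\mu$, and therefore
$$|\log(\tilde p_t/p_t)|\le4K\eta/\mu\le1/25.$$
It follows that $\tilde p_t$ has floor $\mu/2$ and lies within total variation $4K\eta/\mu$ of $p_t$.

Drop the types that are not heavy and renormalize the weights. Replace each assigned $p_t$ by $\tilde p_t$, and merge it with its representative. The resulting mixture $\bar p$ satisfies
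$$\mathrm{TV}(p,\bar p)\le c\eta+4K\eta/\mu\le\frac{\varepsilon\beta}{20N_j}. \tag{7}$$

*Step 3: the merged mixture is separated.* The component of representative $a$ equals $p_a$ times a positive function of a set $F_a$ of at most $c\,n_{j+1}$ coordinates. Adding a clique on $F_a$ to $G_a$ shows that it is a $\Delta_j$-field. It has floor $\mu/2$, because a conditional probability of a mixture is an average of the components' conditional probabilities. Its weight is at least $\gamma_j$.

Its tables outside $F_a$ are those of $p_a$. Hence any two merged components are $\gamma_j$-separated by at least
$$n_j-2c\,n_{j+1}=(2c-2)(2\Delta_j+1)^2+1$$
annotators. Thus Theorem 6 i) applies to $\bar p$.

*Step 4: output.* By (7), $N_j$ samples from $p$ can be coupled to equal $N_j$ samples from $\bar p$ except with probability at most $\beta/3$. So with total probability at least $1-\beta$, we obtain the weights and tables of $\bar p$ to within $\varepsilon_1$.

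Form each component from its estimated tables as in (1), with $B$ the whole pool. Its total variation error is at most $8K\varepsilon_1/\mu$. Replace the estimated weights by a probability vector nearest to them in supremum norm. The weights then contribute at most $c\varepsilon_1$ to the error. These two errors sum to at most $\varepsilon/2$, and (7) completes the proof. ∎

## 4 Discussion

**RQ1: Can smaller pools suffice?** They can under a stronger notion of competence. Suppose there is one type per class and all types share one unknown graph. Suppose also that, whatever the others say, each annotator is strictly more likely to report $y$ when the truth is $y$ than under any other truth. Then $K>(2c-2)D$ identifies the law of $(\ell_\star,\ell)$ among such populations. For two classes, this is $K\ge4\Delta+3$.

To see this, take two such populations with the same law of $\ell$. The union of their graphs has degree at most $2\Delta$, so it has an independent set $I$ of size $2c-1$. Given any value of $\ell_{-I}$, both populations are mixtures of product laws on $I$. Theorem 4 i) with $\Delta=s=0$ matches their components and weights. The matching preserves classes, since class $y$ is the component in which a fixed member of $I$ is most likely to report $y$.

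**RQ2: Is the number of items optimal?** It is optimal in $K$ and $\varepsilon$. Take independent binary annotators of accuracy $3/4$, except for one unknown annotator of accuracy $3/4+3\varepsilon$, where $\varepsilon\le1/24$. Estimating all accuracies to within $\varepsilon$ reveals the exception. Any two of these $K$ hypotheses have Kullback–Leibler divergence $O(\varepsilon^2)$ per item, even with the oracle observed. Fano's inequality gives $N=\Omega(\varepsilon^{-2}\log K)$.

**RQ3: Why not use the majority vote of a large pool?** Dependence can keep every vote unreliable. Let the oracle $y=\pm1$ be uniform, and let
$$p_y(x)\propto\exp\Big(\lambda\sum_{ij\in G}x_ix_j+hy\sum_{i\le m}x_i\Big),\qquad \lambda,h>0.$$
Here $m$ annotators respond to the item, and everyone follows their neighbours. The likelihood ratio of the two classes lies between $e^{-2hm}$ and $e^{2hm}$. So every rule errs with probability at least $1/(1+e^{2hm})$, however large $K$ is. Theorem 6 still applies when $m\ge m_s$. Annotator 1 is a valid reference by Griffiths' inequality.

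**RQ4: What if the assumptions hold only approximately?** Theorem 6 remains valid, with a larger $C$, if the population is within total variation $\tau/4$ of one that satisfies them. For fixed model constants, $\tau$ is proportional to $\varepsilon$. The expectations in Step 1 then move by at most $\tau/2$, and those in Step 4 by at most $\varepsilon_0/4$. Halving the sampling errors absorbs both shifts. The oracle accuracies themselves move by at most $\tau/4$.

**RQ5: What are the limits?** The algorithms search exhaustively and are not practical as stated. The constant $C$ is exponential in $c(\Delta+1)$. The degrees of the polynomials depend on the fixed parameters, and in Theorem 8 they are very large. Some growth with $\Delta$ is expected, since learning a single field already includes learning sparse parities with noise (Klivans and Meka 2017). Finally, our assumptions neither imply nor follow from those of Xu, Walder, and Xu (2021), whose bounds can apply to dense dependence and to very small pools.

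## 5 Conclusions

Unknown sparse dependence among annotators does not hide the oracle. Order $c(\Delta+1)^2$ informative annotators are necessary in the worst case and always sufficient to identify it. With that many, oracle accuracies can be estimated in polynomial time at the supervised rate, and a classifier can be certified against every annotator and against their vote. The same argument learns mixtures of sparse Markov random fields with no separation. Practical algorithms, and dense but weak dependence, remain open.

## Broader Impact

These results allow the accuracy of a benchmark's own ground truth to be measured. They apply equally when the annotators are diagnostic tests, labeling programs or automated judges. A certificate is only as good as its assumptions. In particular, if the reference rule is usually wrong on an entire type of item, A3 fails, and no analysis of the labels alone can detect this. High-stakes uses should check the naming of the types against verified outcomes.

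## Appendix A: Proof Details

**Proof of Theorem 5.** We first build a group of order $(\Delta+1)^2$ annotators who are all informative but together carry only one bit about the type.

*One group.* Let $n=\lfloor\Delta/2\rfloor+2$. Then
$$\binom n2\ge\frac{(\Delta+3)(\Delta+1)}{8}\ge\frac{D^2}{32}.$$
Index the annotators by pairs $u<v$ in $\{1,\dots,n\}$. Read their labels as a tournament, where $x_{uv}=+1$ means that $u$ beats $v$ and $x_{uv}=-1$ means the reverse.

Let $W_u$ indicate that $u$ beats everyone, and put $W=\sum_{u<n}W_u$. A tournament has at most one such winner, so $W\in\{0,1\}$. Let $\psi=W-(n-1)2^{1-n}$. Then $|\psi|<1$, and $\psi$ has mean zero under the uniform law. For $|h|\le1/2$, let $p^{(h)}$ have density $1+h\psi$ with respect to the uniform law. These laws have three properties.

First, $p^{(h)}$ is a $\Delta$-field. Since $W$ takes only two values, $\log(1+h\psi)$ is an affine function of $\sum_{u<n}W_u$. So a pair interacts only with the $2(n-2)\le\Delta$ other pairs that meet it.

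Second, every annotator $uv$ separates $p^{(h)}$ from $p^{(h')}$ when $h\ne h'$. Take a tournament in which $u$ beats everyone and, if $n\ge3$, $v$ also loses to a third player. Flipping $x_{uv}$ changes $W$ from 1 to 0. This changes the ratio $p^{(h)}/p^{(h')}$, so the two tables of $uv$ differ.

Third, the mean of $x_{uv}$ under $p^{(h)}$ is $h2^{1-n}$ if $v=n$, and 0 otherwise. So the most likely label of a uniformly chosen annotator is $\operatorname{sign}(h)$ when $h\ne0$.

*Two populations.* Let $P_h$ consist of $2c-2$ independent groups with law $p^{(h)}$. Put
$$\rho=4^{1-c}\binom{2c-2}{c-1},\qquad h_j=\frac{\rho\,(2j-2c+1)}{4c}\quad(0\le j\le2c-1).$$
The $h_j$ are distinct, nonzero and equally spaced, and $|h_j|<\rho/2$. Each probability under $P_h$ is a polynomial in $h$ of degree at most $2c-2$. As in the classical argument for binomial mixtures (Teicher 1963), its finite difference of order $2c-1$ vanishes:
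$$\sum_{j=0}^{2c-1}(-1)^j\binom{2c-1}{j}P_{h_j}=0.$$

Give type $j$ the law $P_{h_j}$, the weight $4^{1-c}\binom{2c-1}{j}$ and the oracle label $\operatorname{sign}(h_j)$. The even $j$ form one population and the odd $j$ form the other. Let the classifier always output $+1$. Both populations satisfy A1–A3 with $s=0$, and they give the same law to the observed labels.

*Opposite verdicts.* The probabilities of $\ell_\star=-1$ in the two populations differ by
$$4^{1-c}\sum_{j=0}^{c-1}(-1)^j\binom{2c-1}{j}=(-1)^{c-1}\rho.$$
They sum to 1, because $j\mapsto2c-1-j$ preserves the weight while reversing both the parity of $j$ and the sign of $h_j$. So the classifier has accuracy $(1+\rho)/2$ in one population and $(1-\rho)/2$ in the other. In both, every annotator has accuracy in $[1/2,\ 1/2+\rho/4]$. ∎
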